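# The Price of Rematerializing on Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic Tensor Rematerialization (DTR) manages activations like a cache: a heuristic evicts tensors, and the runtime rebuilds them recursively when they are next needed. An ordinary cache loses nothing by waiting for a miss, so a good enough eviction heuristic makes it optimal. We show that this fails for rematerialization, and we determine by how much. Suppose a program has a static schedule with memory $S$ and $T$ operations. We prove that the worst-case budget DTR needs under the *best possible* heuristic is $\Theta(\sqrt{ST})$, even when $S=3$. With later locking of arguments and a suitable argument order, on-demand rematerialization can simulate every static schedule in $\mathcal O(S\log(T/S))$ memory, and we give a lower bound within a doubly logarithmic factor. The cost in time cannot be removed. Over a wide range of parameters, the worst-case slowdown on budget $B$ is $T^{(1+o(1))\log S/\log(B/S)}$.

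## 1 Introduction

Checkpointing saves memory in deep learning (DL) by discarding tensors and computing them again later. Static techniques decide both what to discard and when to recompute it (Chen et al., 2016; Kumar et al., 2019; Jain et al., 2020). DTR (Kirisame et al., 2021) exposes only the first decision, through an eviction heuristic. The second is built into the runtime: an operator that finds an argument missing locks its arguments and rebuilds the missing ones by recursive calls. Successors of DTR have concentrated on better evictions and allocations (Hu et al., 2022; Zhang et al., 2023).

In paging, this division of labor is justified by a theorem: any algorithm can be replaced by one that fetches only on demand and is no more expensive (Mattson et al., 1970). We ask whether rematerialization has such a theorem. *If the heuristic knew the whole program and had unlimited time to plan, could DTR always match static checkpointing?*

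Existing bounds leave this open. Kirisame et al. prove that DTR trains an $N$-layer linear network in $\mathcal O(N)$ operations with memory of order $\sqrt N$. They also prove that it can be $\Omega(N/B)$ times slower than a static schedule. However, their adversary hides the future from the heuristic, and their static schedule reorders the program. We remove both advantages, so any remaining gap is due to the runtime itself.

We define the model in Sec. 2 and prove the following in Sec. 3, for programs that have a static schedule with memory $S$ and $T$ operations:

- **DTR's worst-case budget is $\Theta(\sqrt{ST})$.** Below this threshold, every heuristic can run out of memory. Above it, some heuristic has no slowdown. In particular, $\Omega(\sqrt N)$ memory is necessary for training some linear networks with side inputs, where $\mathcal O(\log N)$ suffices statically.
- **A relaxed runtime needs only $\mathcal O(S\log(T/S))$ memory.** It remains recursive and on demand, but it locks arguments later and chooses their order. Neither change suffices alone.
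- **We determine the slowdown of the relaxed runtime.** It is $T^{(1+o(1))\log S/\log(B/S)}$ over a wide range. Squaring the memory still leaves a quadratic number of operations, and a polylogarithmic factor of extra memory can leave a superpolynomial number.
- **No constant factor of extra memory guarantees completion.** Even the relaxed runtime can need $\Omega(S\log(T/S)/\log\log(T/S))$ memory.

The lower bounds hold for every execution, so they cover randomized and learned heuristics. The upper bounds use a static schedule as advice. They describe what the runtime can achieve, and are not online heuristics.

## 2 On-Demand Rematerialization

**Assumptions.** A *program* is a sequence of tensors, each computed by a pure operator from a list of earlier tensors, its *arguments*. As in the formal analysis of Kirisame et al., tensors have unit size, operators have unit cost, and constants are not charged to the budget. A tensor computed from constants alone has no arguments and is called a *source*. Logarithms are base 2 unless indicated.

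**Static Schedules.** A *schedule* is a sequence of computations and evictions, starting from empty memory. A computation needs all its arguments resident and one further unit for its result. Every tensor must be computed, and *first computations must occur in program order*. An *$(S,T)$-schedule* keeps at most $S$ tensors resident and performs at most $T$ computations.

**The Runtime.** The program *requests* each tensor $v$ in turn by invoking `Call(v)`:

```
Call(v):
    [early locking] lock every argument of v, resident or not
    for each argument u of v:
        if u is not resident: Call(u)
        [late locking] lock u immediately
    compute v, then release the locks taken by this call
```

A *policy* knows the whole program and may evict unlocked tensors at any time. It must keep at most $B$ tensors resident. This includes every eviction heuristic and deallocation policy for DTR.

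The published runtime uses early locking (Kirisame et al., 2021, Appendix C.4). By *relaxed DTR* we mean late locking, with the policy also choosing which argument to process next. Any execution with early locking is also legal with late locking, so lower bounds for relaxed DTR apply to the published runtime.

**Recursion.** A call is *active* from its start until it computes its tensor. We use two properties throughout:

- **(R1)** The active calls form a dependency path. Hence calls to two tensors, neither of which depends on the other, never overlap in time.
- **(R2)** A tensor returned to a caller stays resident until that caller computes its own tensor.

## 3 Formal Bounds

**Memory of the Published Runtime.** Our first result locates the budget at which DTR becomes as expressive as static checkpointing.

**Theorem 3.1.** *Let $S\ge3$ and $T\ge 9S$.*

1. *On every program with an $(S,T)$-schedule, some heuristic lets DTR finish in at most $T$ operations on budget $2\lceil\sqrt{ST}\rceil$. This holds with early locking, any argument order, and evictions only when memory is full.*
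2. *On some program with an $(S,T)$-schedule, every execution with early locking needs a budget of at least $\sqrt{ST}/12$, whatever argument order it chooses. The same holds for late locking if arguments are processed in their listed order.*

*Proof Sketch.* For the upper bound, we retain the static schedule's memory contents at intervals of $\sqrt{ST}$ steps. For the lower bound, a chain reads a sequence of inputs twice. When DTR rebuilds the chain, the calls for the second reading lock every input before the first reading starts. A static schedule simply computes each input twice. Appendix A gives the proof.

The same obstruction appears in ordinary training.

**Corollary 3.1.** *There are $N$-layer linear networks with one side input per layer that can be trained statically with $\mathcal O(\log N)$ memory and $\mathcal O(N\log N)$ operations, but on which DTR with early locking needs $\Omega(\sqrt N)$ memory under every heuristic.*

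**Simulating Static Schedules.** Relaxed DTR still cannot replay a static schedule, because by (R1) it cannot interleave independent subcomputations. It can nevertheless come close to that schedule's memory use on every program.

**Theorem 3.2.** *Suppose a program has an $(S,T)$-schedule with $T>S$. Let $k\ge2$ be an integer and $d=\lceil\log_k(T/S)\rceil$. Then relaxed DTR can execute the program on budget $2dkS+1$ with at most $2T(2S+1)^{d-1}$ operations.*

*Proof Sketch.* We split the static schedule recursively into $k$ blocks. The policy retains the values passed between sub-blocks, for each of the $d$ blocks around the current call. The difficulty is the locks, since the stack may be very deep. We always call first the argument whose recursion leaves the largest block. Every lock can then be charged to a retained value, with at most $kS$ charges per level. Appendix B gives the proof.

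Taking $k=2$ gives a budget of $\mathcal O(S\log(T/S))$ for $T\ge 2S$. For constant $S$ and any fixed $\varepsilon>0$, a large constant $k$ gives $\mathcal O(\log T)$ memory and $\mathcal O(T^{1+\varepsilon})$ operations. The published runtime can need $\Omega(\sqrt T)$ memory in this case.

**Unavoidable Slowdown.** Theorem 3.2 loses a factor of about $S$ per level. This loss is inherent, even against static schedules that only replay whole segments once.

**Theorem 3.3.** *Let $m\ge2$ be even, let $d\ge1$ and $k\ge\max(2,4B/m)$ be integers, and let $T\ge7m^2k^{d+1}$. There is a program with at most two arguments per operator such that:*

1. *it has a $((d+1)m+1,\,T)$-schedule that computes each tensor at most twice, and*
2. *every execution of relaxed DTR on budget $B$ performs at least $T(m/4)^d/56$ operations.*

*Proof Sketch.* Let $m$ accumulators read the same long stream of values. A static schedule advances them together and produces the stream once. DTR must finish one accumulator before starting another, so it produces most of the stream $\Omega(m)$ times. Nesting this construction $d$ times multiplies the losses. Appendix C gives the proof.

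Let $\Phi(S,T,B)$ be the least number such that relaxed DTR, on budget $B$, can execute every program that has an $(S,T)$-schedule within $\Phi\cdot T$ operations. Theorems 3.2 and 3.3 agree on its exponent.

**Corollary 3.2.** *Let $T\to\infty$, with $S$ and $B/S$ both at least $(\log T)^{\omega(1)}$ and with $B\le T^{o(1)}$. Then*
$$\Phi(S,T,B)=T^{(1+o(1))\log S/\log(B/S)}.$$

In this range, a budget of $S^c$ for fixed $c>1$ costs $T^{c/(c-1)+o(1)}$ operations in the worst case.

Tighter budgets cost more. In Theorem 3.3, take $m=\Theta(T^{1/4})$, $B=m\log^C T$ for any constant $C>1$, $k=\lceil 4B/m\rceil$, and $d$ as large as allowed. The static schedule uses at most $m\log T$ memory and runs each operator at most twice. Relaxed DTR needs $T^{\Omega(\log T/\log\log T)}$ operations.

**Unavoidable Memory.** Finally, the logarithmic factor of memory in Theorem 3.2 is nearly necessary, even with unlimited time.

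**Theorem 3.4.** *For $S\ge6\log T$ and $T\ge289S$, there is a program with an $(S,T)$-schedule on which every execution of relaxed DTR needs a budget of*
$$\Omega\!\left(S\,\frac{\log(T/S)}{\log\log(T/S)}\right).$$

*Proof Sketch.* We add narrow skip connections to a wide network. To rebuild them, DTR must either retain a wide layer while it rebuilds the skipped part, or return to an earlier stage while holding more locks. Either way it eventually pays for one extra wide layer. Nesting makes it pay once per level, while the static schedule pays only for the narrow connections. Appendix D gives the proof.

The programs in Theorems 3.1(2) and 3.4 use operators with $\Theta(S)$ arguments. Two arguments per operator suffice for Theorem 3.1(2) at $S=3$, for Theorem 3.3, and for Corollary 3.2.

## 4 Related Work

**Dynamic Rematerialization.** The runtime we analyze is due to Kirisame et al. (2021), who note that nested rematerializations can exhaust memory. Pagadala (2026a) traces a simulated failure on ResNet-32 to a deep recursion in which every resident tensor is locked. Pagadala (2026b) finds further failures and prevents two of them by retaining a tensor chosen with hindsight. These studies are empirical and concern particular heuristics. Theorem 3.1 shows that on some programs no use of hindsight helps.

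**Static and Online Checkpointing.** Griewank (1992) shows that a computation of $N$ steps whose state fits in $s$ tensors can be replayed in reverse with $\mathcal O(s\log N)$ memory and $\mathcal O(N\log N)$ steps. This is the only external result we use, and only for our statements about training. Wang et al. (2009) and Stumm & Walther (2010) treat chains of unknown length. Kumar et al. (2019) use separators to schedule graphs of treewidth $w$ in $\mathcal O(w\log N)$ memory and $N^{\mathcal O(\log w)}$ operations, but their schedules are free to compute values before they are demanded.

**Caching and Evaluation Order.** In dependency-aware caching (Dallot et al., 2024), an item's dependencies must stay cached with it, whereas rematerialization needs them only momentarily. Choosing an argument order to save memory goes back at least to Sethi & Ullman (1970). Kessler & Rauber (1995) optimize depth-first evaluations of DAGs, and Jacquelin et al. (2011) show that such orders can be far from optimal on weighted trees. Those models compute each value once, so their bounds do not constrain a runtime that can evict and recompute.

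**Pebbling.** Our schedules are black pebblings (Hopcroft et al., 1977). Two of our tools come from this literature. Recursively dividing a computation into time blocks underlies Bennett's (1989) reversible simulation, which also uses $\mathcal O(S\log T)$ space. Finding a subgraph that holds few pebbles is standard in time–space lower bounds (Lengauer & Tarjan, 1982). To our knowledge, the argument order that controls locks is new, as is the comparison between on-demand and unrestricted pebbling.

## 5 Conclusion

Rematerialization has no analogue of the optimality of demand paging. DTR's locking rule imposes a square-root memory barrier that no heuristic can cross. Later locking and a chosen argument order remove that barrier, but depth-first recursion still carries a slowdown, whose exponent we have determined. A runtime that is to match static checkpointing on all programs must be able to interleave the rebuilding of independent tensors.

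These are worst-case results, and we have not measured how often the obstructions arise in real models. We leave open the doubly logarithmic gap between Theorems 3.2 and 3.4.

---

## A Proof of Theorem 3.1

### A.1 Upper Bound

Let $\lambda=\lceil\sqrt{ST}\rceil$, and cut the static schedule into blocks of $\lambda$ computations, the last possibly shorter. Let $C$ be the set of tensors that it holds at some boundary between blocks. Then $|C|\le ST/\lambda\le\lambda$. Let $V_I$ be the set of tensors that it computes in block $I$.

While DTR serves the requests whose first static computation lies in $I$, the heuristic protects $C\cup V_I$ from eviction. Deallocations are ignored.

An argument of a tensor in $V_I$ either lies in $V_I$ or was held by the static schedule at the start of $I$. In the second case it lies in $C$ and has already been requested, so it is resident in DTR. Thus every call is to a tensor in $V_I$, and every lock is on a protected tensor.

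At most $2\lambda$ tensors are protected, including the one being allocated. A full memory therefore contains an unprotected tensor, which the heuristic evicts. Each tensor of $V_I$ is computed at most once while serving $I$, so there are at most $T$ operations in total. ∎

### A.2 Network Definition

Our three lower-bound theorems use programs with two phases. *Phase 1* evaluates several disjoint copies of a network, one after another. *Phase 2* consists of *readers*, which are operators that take the copies' outputs as arguments, again copy by copy. The static schedule discards each copy in Phase 1 and evaluates it again just before its readers.

For this theorem, set $m=\lfloor(S-1)/2\rfloor\ge S/4$ and $n=\lfloor\sqrt{T/(9m)}\rfloor\ge1$. Then $mn\ge\sqrt{mT}/6\ge\sqrt{ST}/12$.

The network has $n$ disjoint groups $U_1,\dots,U_n$ of $m$ sources each, and we write $U_{n+i}=U_i$. It also has $m$ chains of length $2n$. In each chain, the $i$th tensor $t_i$ lists as arguments all of $U_i$, followed by $t_{i-1}$ if $i>1$. The outputs are the ends of the chains. The program order is, for $i=1,\dots,2n$, the group $U_i$ (if $i\le n$) and then the $i$th tensor of every chain. We use $n$ copies and one unary reader per output.

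The static schedule computes $U_i$ afresh for each $i\le 2n$ and keeps only the latest tensor of each chain. It uses $2m+1\le S$ memory and $n(8mn+m)\le T$ operations.

### A.3 Lower Bound

Suppose $B<mn$. There are $mn$ chains in total, so some chain $t_1,\dots,t_{2n}$ has no resident tensor when Phase 1 ends. None of its tensors is called until its reader calls $t_{2n}$, and that call must descend through the whole chain.

When $t_n$ is called, the calls to $t_{n+1},\dots,t_{2n}$ are active. With early locking, they locked $U_1,\dots,U_n$ on entry. With late locking and the listed order, each locked its group before calling its predecessor. The call to $t_n$ computes $t_1,\dots,t_n$, so every $U_i$ is resident at some moment during this call and cannot be evicted before it ends. All $mn$ sources of the copy are then resident together, a contradiction. ∎

### A.4 Proof of Corollary 3.1

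Take $N=2n^2+1$ layers $t_i=f_i(t_{i-1},u_i)$, followed by the gradients $\hat t_i=\hat f_i(t_{i-1},u_i,\hat t_{i+1})$ in decreasing order of $i$. Here $t_0$ and $\hat t_{N+1}$ are constants. The side inputs $u_i$ are sources that need no gradient, each placed just before its first use. The first $2n^2$ layers form $n$ segments. Each segment reads $n$ side inputs of its own and then reads them again.

The static bound follows from Griewank's scheme, with each side input computed whenever it is read.

Suppose $B<n$. After the forward pass, some segment has no resident layer. From then on, $t_i$ is called only by $t_{i+1}$ or $\hat t_{i+1}$. Moreover, $\hat t_{i+1}$ is first requested after $\hat t_{i+2}$ has been computed, which needs $t_{i+1}$. Hence the first call to a layer of the segment is to its last layer, and the backward pass must make this call. As in Appendix A.3, it makes all $n$ side inputs of the segment resident together, a contradiction. ∎

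## B Proof of Theorem 3.2

### B.1 Labels and Blocks

Number the computations of the static schedule by *labels* in $\{1,\dots,T\}$, and let $\pi(i)$ be the tensor computed at label $i$. Write $i\to j$ if $\pi(j)$ is an argument of $\pi(i)$ and $j$ is its last computation before $i$.

Every DTR call will carry a label. The request for $v$ carries the label of the first computation of $v$. When a call labelled $i$ calls an argument, the new call carries that argument's label $j$ with $i\to j$. Labels increase from one request to the next and decrease from caller to callee. The *position* is the label of the innermost active call.

We arrange the labels in a tree of *blocks*. The root, at level 0, is $\{1,\dots,T\}$. For $1\le\ell\le d-1$, the blocks at level $\ell$ are consecutive intervals of length $k^{d-\ell}S$, the last possibly shorter. The leaves, at level $d$, are the single labels. We write $I^+$ for the parent of a non-root block $I$.

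The *ports* of a block $J$ are defined as follows.

- At levels up to $d-2$, a port is a label $j\in J$ such that $i\to j$ for some $i$ in a different child of $J$.
- At level $d-1$, every label of $J$ is a port.
- Leaves have no ports.

In the first case, the ports within one child have distinct tensors, and the static schedule holds all of them at the end of that child. Such a block with $c\le k$ children therefore has at most $cS$ ports. Hence every block has at most $kS$ ports.

Let $K(J)$ be the set of tensors $\pi(j)$ for which $j$ is a port of $J$ or of an ancestor of $J$. Then $|K(J)|\le dkS$, and $K$ only grows as we descend the tree. If $i\to j$, then $j$ is a port of the lowest block containing both. Thus $K(\{i\})$ contains every argument of $\pi(i)$.

### B.2 Policy Definition

At any moment, let $R$ be the set of resident tensors and $L\subseteq R$ the set of locked tensors. Define
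$$Z(J)=L\cup\bigl(R\cap K(J)\bigr).$$
A label $f$ *escapes* a non-root block $I\ni f$ if there is a path
$$f\to i_1\to\dots\to i_n\qquad\text{with } i_n\notin I\text{ and }\pi(i_1),\dots,\pi(i_n)\notin Z(I^+).$$
If $\pi(f)$ has a non-resident argument, then $f$ escapes at least the leaf $\{f\}$.

At position $f$, the policy applies one of two rules.

- **Finish.** If all arguments are resident, lock the unprocessed ones, evict everything outside $Z(\{f\})$, and compute $\pi(f)$.
- **Descend.** Otherwise, let $I$ be the highest block that $f$ escapes, and choose a path witnessing this. Evict everything outside $Z(I^+)$. Then call the first label $i_1$ of the path, and lock its tensor when it returns. We call $I^+$ the *scope* of this descent.

The second rule is legal: $\pi(i_1)$ is unlocked, hence unprocessed, and it is non-resident after the eviction. Each descent processes one argument and calls a smaller label, so every call terminates.

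### B.3 Proof of Theorem 3.2

We use two lemmas, proved in Appendix B.4.

**Lemma B.1 (Confinement).** *Suppose a call labelled $f$ makes a descent with scope $J$. From then until that call finishes, the position stays in $J$, every descent has scope $J$ or a descendant of $J$, and no tensor of $K(J)$ is evicted.*

**Lemma B.2 (Progress).** *Suppose a descent at position $f$ has scope $J$, and let $I$ be the child of $J$ containing $f$. Then a port of $J$ outside $I$ is called before the next computation.*

**Memory.** Memory use grows only at computations, so consider the Finish rule at a label $x$. Apart from the result, every resident tensor either lies in $K(\{x\})$ or was locked on return from a completed descent of a call that is still active. We count these completed descents.

By Lemma B.1, the scope of each one contains $x$, so there are at most $d$ possible scopes. Fix one scope $J$. The descents with this scope occupy disjoint time intervals, since each is a completed child of a currently active call. By Lemma B.2, each of them called and computed a port of $J$.

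Apply Lemma B.1 to the earliest of these descents, whose caller is still active. No tensor of $K(J)$ has been evicted since it began. A port computed in one of the descents therefore cannot be called in a later one. So the ports are distinct, and at most $kS$ of the descents have scope $J$.

The total memory is at most $|K(\{x\})|+d\cdot kS+1\le2dkS+1$.

**Operations.** A *visit* to a block is a maximal time interval during which the position lies in that block. A visit is *productive* if it contains a computation. Fix a productive visit to a non-leaf block $J$, and consider the period from its start through its last computation.

No tensor of $K(J)$ is evicted in this period. Indeed, while the position is in $J$, such an eviction requires a descent whose scope is a proper ancestor of $J$. By Lemma B.2, the position would then leave $J$ before the next computation.

It follows that each port of $J$ is called at most once and computed at most once in the period. If $J$ is at level $d-1$, the visit therefore has at most $|J|\le kS$ computations. This proves the theorem when $d=1$.

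Now let $J$ be at level at most $d-2$, with $c$ children. Every productive visit to a child begins within the period, in one of four ways:

1. at the start of the visit to $J$, which happens once;
2. by a call to a port of $J$, at most $cS$ times;
3. by a return from a port of $J$, at most $cS$ times;
4. by the program's next request lying in a later child, at most $c-1$ times.

Thus the visit contains at most $c(2S+1)$ productive visits to children.

The root is visited once. Since $T>k^{d-1}S$, it has $c_0=\lceil T/(k^{d-1}S)\rceil\le 2T/(k^{d-1}S)$ children. Multiplying over the levels bounds the number of computations by
$$c_0\,k^{d-2}(2S+1)^{d-1}\cdot kS\;\le\;2T(2S+1)^{d-1}.\qquad∎$$

### B.4 Proofs of Intermediate Results

**Proof of Lemma B.1.** Call a non-root block *high* if it is $J$ or an ancestor of $J$. Let $Z_0$ denote $Z$ just before the given descent. At that moment $f$ escapes no high block, by the choice of scope.

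We induct over the rules applied, beginning with that descent. Suppose the three assertions hold so far. The locks present at the start belong to the call $f$ or its callers, so they are still held. No tensor of $K(J)$ has been evicted, and $K(H^+)\subseteq K(J)$ for every high $H$. Hence the tensors of $Z_0(H^+)$ have been resident throughout, and $Z_0(H^+)\subseteq Z(H^+)$.

Let $g\in J$ be the current position. We claim that $g$ escapes no high block $H$. The active calls give a path $f\to\dots\to g$, possibly of length zero. Each tensor on it after the first was non-resident when called, so it lies outside $Z_0(H^+)$. An escape path from $g$ also avoids $Z_0(H^+)$. Joining the two paths would show that $f$ escaped $H$ at the start, which is false.

If the next rule is Finish, it spares $K(\{g\})\supseteq K(J)$. It either ends the call $f$ or returns to a label already known to lie in $J$.

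If the next rule is Descend, the claim shows that its scope $J'$ is $J$ or a descendant of $J$. It therefore spares $K(J')\supseteq K(J)$. Its callee $i_1$ also lies in $J$. Otherwise $J$ is not the root, and since $\pi(i_1)\notin Z(J')\supseteq Z(J^+)$, the single step $g\to i_1$ would escape $J$. ∎

**Proof of Lemma B.2.** Let $f\to i_1\to\dots\to i_n$ be the chosen path. By Lemma B.1, $i_1\in J$. If $i_1\notin I$, then $i_1$ is a port of $J$ and we are done.

Otherwise $n\ge2$, and $\pi(i_2),\dots,\pi(i_n)$ are all non-resident after the eviction. So the call $i_1$ has a non-resident argument and escapes $I$. It descends immediately, with scope $J$ or an ancestor of $J$, and Lemma B.1 forces the scope to be $J$. We repeat the argument with $i_1$ in place of $f$. Labels decrease, so the position eventually leaves $I$, with no computation in between. ∎

## C Proof of Theorem 3.3

### C.1 Network Definition

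We define networks $G_0,\dots,G_d$. Each has $m$ *main chains*, whose last tensors are its outputs.

The network $G_0$ consists of $m$ disjoint chains of length $m$, evaluated one after another. For $\ell\ge1$, the network $G_\ell$ contains $k$ copies of $G_{\ell-1}$, whose outputs we list copy by copy as $y_1,\dots,y_{km}$. Its main chains have length $km$. The $i$th tensor of each main chain reads $y_i$ and, if $i>1$, its predecessor. In program order, each copy of $G_{\ell-1}$ is followed by the $m^2$ chain tensors that read its outputs.

Since $|G_0|=m^2$ and $|G_\ell|=k(|G_{\ell-1}|+m^2)$, we have $|G_\ell|\le3m^2k^\ell$.

By induction, $G_\ell$ can be evaluated in program order with $(\ell+1)m+1$ memory and no recomputation, ending with its outputs resident. For $G_0$ this is immediate. For $G_\ell$, we hold the $m$ latest chain tensors while evaluating a sub-copy, and advancing the chains takes $2m+1$ memory.

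The program has the two phases of Appendix A.2, with $c=\lfloor T/(7m^2k^d)\rfloor\ge k$ copies of $G_d$ and one unary reader per output. Its static schedule performs at most $c(6m^2k^d+m)\le T$ operations. This proves part 1.

### C.2 Proof of the Lower Bound

Call a copy of $G_\ell$ *light* if at most $m/2$ of its tensors are resident. Among any $c'\ge k$ disjoint copies, at most $2B/m\le k/2$ are not light, so at least $c'/2$ are light.

**Lemma C.1.** *Suppose that at time $\tau$ a copy $G$ of $G_\ell$ is light and contains no active call. Suppose that during $[\tau,\tau']$ calls enter $G$ only at its outputs, and each output is resident at some moment. Then at least $\frac{m^2}{2}\left(\frac{km}{4}\right)^\ell$ computations in this interval are of tensors in $G$.*

When Phase 1 ends, at least $c/2$ copies of $G_d$ are light. The lemma applies to each of them over Phase 2. Since $c\ge T/(14m^2k^d)$, the number of operations is at least
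$$\frac c2\cdot\frac{m^2}{2}\left(\frac{km}{4}\right)^d\ge\frac T{56}\left(\frac m4\right)^d.\qquad∎$$

**Proof of Lemma C.1.** At least $m/2$ main chains of $G$ have no resident tensor at time $\tau$. For each, consider the first call to its output after $\tau$. This call ends by $\tau'$. The chain can be entered only through its output, so it is still empty when the call starts, and the call computes all of it. For $\ell=0$ this gives $m^2/2$ computations.

Let $\ell\ge1$. No output of $G$ depends on another, so by (R1) these calls occupy disjoint time intervals. At the start of each, at least $k/2$ sub-copies are light, and by (R1) none contains an active call. The chain reads every output of every sub-copy during the call. The inductive hypothesis therefore applies to at least $(m/2)(k/2)$ pairs of a call and a sub-copy, and no computation is counted twice. ∎

### C.3 Proof of Corollary 3.2

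For the upper bound, apply Theorem 3.2 with $k=\lfloor B/(3S\log T)\rfloor$. Since $d\le\log T$, the required budget is at most $2B/3+1\le B$. The hypotheses give $\log k\sim\log(B/S)$, so
$$\log\Phi\le1+\frac{\log T\,\log(2S+1)}{\log k}\sim\frac{\log T\,\log S}{\log(B/S)}.$$

For the lower bound, apply Theorem 3.3 with
$$m=2\left\lfloor\frac S{2\log T}\right\rfloor,\qquad k=\left\lceil\frac{4B}m\right\rceil,\qquad d=\left\lfloor\log_k\frac T{7m^2}\right\rfloor-1.$$
The static memory is $(d+1)m+1\le m\log T\le S$. We have $\log(m/4)\sim\log S$ and $\log k\sim\log(B/S)$. Both $m$ and $k$ are $T^{o(1)}$, so $d\sim\log T/\log k\to\infty$. The bound $\log\Phi\ge d\log(m/4)-\log56$ therefore matches the upper bound. ∎

## D Proof of Theorem 3.4

### D.1 Network Definition

Let $d\ge1$ be the largest integer with $(17d)^{2d}\le T/S$. Then $d=\Theta(\log(T/S)/\log\log(T/S))$ and $d\le(\log T)/8\le S/48$. Set
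$$m=4\lfloor S/(16d)\rfloor\ge12,\qquad w=dm,\qquad k=8d^2+1,$$
so that $S/8\le w\le S/4$.

A *layer* is a set of $w$ tensors. The network $P_0$ is a single layer. For $\ell\ge1$, the network $P_\ell$ has layers $X_1,\dots,X_{k+1}$ and copies $Q_1,\dots,Q_k$ of $P_{\ell-1}$, in the order
$$X_1,\ Q_1,\ X_2,\ \dots,\ Q_k,\ X_{k+1}.$$
All layers of $P_d$, at every depth of nesting, thus form one sequence. The first consists of sources, and each tensor in a later layer reads the entire preceding layer.

Let $Y_s$ be the last layer of $Q_s$. For $s\le k$ and $j\le m$, the network $P_\ell$ also has two *side tensors* of stage $s$:

- $a_{s,j}$ reads all of $X_s$ and is placed just before $Q_s$.
- $b_{s,j}$ reads $a_{s,j}$ and all of $Y_s$, and is placed just after $Q_s$.

Every tensor of $X_{s+1}$ additionally reads $b_{s,1},\dots,b_{s,m}$.

Evaluating $P_d$ in order requires two layers and at most $2m$ side tensors per level, which is at most $4w\le S$ memory. Also,
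$$|P_\ell|=k(|P_{\ell-1}|+w+2m)+w\le5k|P_{\ell-1}|\le45d^2|P_{\ell-1}|.$$

The program has the two phases of Appendix A.2, with $d+1$ copies of $P_d$. Each copy has one reader, which takes its whole last layer. The static schedule performs at most $3(d+1)w(45d^2)^d\le w(17d)^{2d}\le T$ operations.

### D.2 Proof of the Lower Bound

Call a set of tensors *sparse* if fewer than $w$ of them are resident. Call a layer *full* if all of it is resident.

**Lemma D.1.** *Suppose that, during Phase 2, a copy $P$ of $P_\ell$ is sparse at time $\tau$ and its last layer is full at a later time $\tau'$. Then at least $(\ell+1)w$ tensors of $P$ are resident at some moment in $[\tau,\tau']$.*

If $B<(d+1)w$, some copy of $P_d$ is sparse at the start of Phase 2. Its last layer is full when its reader is computed, so the lemma contradicts the budget. Hence $B\ge(d+1)w\ge dS/8$. ∎

### D.3 Proof of Lemma D.1

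The case $\ell=0$ is immediate. Let $\ell\ge1$, assume the lemma for $\ell-1$, and suppose that $P$ has fewer than $(\ell+1)w$ resident tensors throughout $[\tau,\tau']$. All times below lie in this interval.

Let $A_s$ be the part of $P$ up to and including $X_s$ in program order. We record three facts, for times $\sigma<\sigma'$.

**(a)** *If $A_s$ is sparse at $\sigma$ and $X_s$ is full at $\sigma'$, then every layer of $A_s$ is full at some time in $(\sigma,\sigma']$ and has a tensor computed in that interval.* No layer of $A_s$ is full at $\sigma$. Filling a layer requires computing one of its tensors, at which moment the preceding layer is full. The claim follows by working backward from $X_s$.

**(b)** *If $Q_s$ is sparse at $\sigma$ and $Y_s$ is full at $\sigma'$, then $P\setminus Q_s$ is sparse at some time in $(\sigma,\sigma']$.* By induction, $Q_s$ holds at least $\ell w$ tensors at some such time. This leaves fewer than $w$ for the rest of $P$.

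**(c)** *If $s\ge2$, $A_s$ is sparse at $\sigma$, and $X_s$ is full at $\sigma'$, then $P\setminus A_s$ is sparse at some time in $(\sigma,\sigma']$.* Apply (a) to $Y_{s-1}$ and then (b) to $Q_{s-1}\subseteq A_s$.

Say that a pair $(s,h)$ *occurs* if there are times $\sigma<\sigma'$ such that $A_s$ is sparse at $\sigma$, $X_s$ is full at $\sigma'$, and some $h$ tensors of $P\setminus A_s$ are resident throughout $[\sigma,\sigma']$. The pair $(k+1,0)$ occurs by hypothesis. By (c), no pair with $s\ge2$ and $h\ge w$ occurs.

**Claim.** *If $(s,h)$ occurs and $s\ge2d+2$, then $(r,h+m/4)$ occurs for some $r$ with $s-2d\le r<s$.*

Starting from $s=k+1=8d^2+2$, we can apply the claim $4d$ times. This yields a pair with $s\ge2$ and $h=dm=w$, a contradiction. It remains to prove the claim. Let $\sigma,\sigma'$ witness that $(s,h)$ occurs.

*Step 1: Find a stage with many missing side tensors.* Since $A_s$ is sparse at $\sigma$, one of the $2d$ stages $r\in\{s-2d,\dots,s-1\}$ has fewer than $m/2$ resident side tensors at that time. Note that $r\ge2$.

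Call an index $j$ *fresh* if, at $\sigma$, neither $a_{r,j}$ nor $b_{r,j}$ is resident or has an active call. By (R1), active calls account for at most one index. The number $q$ of fresh indices is therefore at least $m-(m/2-1)-1=m/2$.

*Step 2: One call must rebuild them all.* By (a), some tensor of $X_{r+1}$ is computed in $(\sigma,\sigma']$. Let $x$ be the call that makes the first such computation. Calls to tensors of one layer cannot overlap, so no other call to $X_{r+1}$ is active between $\sigma$ and the end of $x$.

Only tensors of $X_{r+1}$ read the $b_{r,j}$. Hence $x$ itself calls $b_{r,j}$ after $\sigma$ for every fresh $j$. Let these calls occupy the disjoint intervals $I_1,\dots,I_q$, in time order.

Only $b_{r,j}$ reads $a_{r,j}$, so each of these calls computes both tensors. Each interval therefore contains a moment at which $X_r$ is full and a moment at which $Y_r$ is full. By (R2), each returned tensor stays resident until $x$ ends.

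*Step 3: The prefix becomes sparse late.* Let $\rho$ be the last time before $I_q$ at which $A_r$ is sparse. It exists, and $\rho\ge\sigma$, because $A_r\subseteq A_s$.

Suppose $\rho$ precedes $I_{q-2}$. By (c), $Q_r\subseteq P\setminus A_r$ is sparse at some time after $\rho$ and no later than the end of $I_{q-2}$. Since $Y_r$ is full at a moment of $I_{q-1}$, fact (b) makes $A_r\subseteq P\setminus Q_r$ sparse at a still later time, no later than the end of $I_{q-1}$. This contradicts the choice of $\rho$.

So $\rho$ comes after $I_{q-3}$. Choose $\rho'\in I_q$ at which $X_r$ is full. Throughout $[\rho,\rho']$, the call $x$ holds at least $q-3\ge m/4$ tensors $b_{r,j}$, all in $A_s\setminus A_r$. The original $h$ tensors outside $A_s$ also remain resident, because $[\rho,\rho']\subseteq[\sigma,\sigma']$. Thus $(r,h+m/4)$ occurs, which proves the claim and the lemma. ∎
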